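\documentclass[prl, aps, onecolumn, notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\id}{\mathbb{I}}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\avg}{\mathbb{E}}

\begin{document}

\title{Quantum states with low entropy rates for every coupling are close to lazy states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A state of a finite-dimensional system and its environment is \emph{lazy} when no coupling changes the entropy of the system to first order in time. Lazy states have measure zero, yet Hutter and Wehner found that low entropy rates are typical when the environment is large. Here we determine the structure of all states with low entropy rates. Suppose that the rate is at most $\eps\le 1/2$ for every coupling of unit norm. Then a channel acting only on the $d$-dimensional system makes the state exactly lazy, while moving it by $O(\sqrt{\eps\ln\min\{d,1/\eps\}})$ in trace norm. This error vanishes with $\eps$ uniformly in both dimensions. For all $d\ge2$ and $\eps\le1/2$ it is optimal up to a universal constant, even if the environment is one qubit. Conversely, a state within distance $\delta$ of a lazy state has rate at most $18\sqrt\delta+\delta\ln d$ for unit-norm couplings, and neither term can be dropped. Our method also proves, for self-adjoint operators, a conjecture of Del Vecchio, Fr\"ohlich, Pizzo and Ranallo on operators that almost commute with a normal state of a von Neumann algebra.
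\end{abstract}
\maketitle

What must the correlations between a system $S$ and its environment $E$ look like, if no interaction can give the entropy of $S$ a large rate of change? Let $S$ and $E$ have finite dimensions $d_S,d_E\ge2$, and let their joint state $\rho$ evolve under a Hamiltonian $H$. The entropy ${\rm H}(S)=-\tr(\rho_S\ln\rho_S)$ then has the initial rate~\cite{lazy}
\begin{align}\label{eq:rate}
\frac{d{\rm H}(S)}{dt}=-i\tr\big(H\,\cC(\rho)\big),\qquad \cC(\rho):=[\ln\rho_S,\rho]\ .
\end{align}
Throughout, operators on $S$ act as the identity on $E$, and the logarithm of a positive operator is set to zero on its kernel. Terms of $H$ that act on one side only drop out of~\eqref{eq:rate}. The worst case over all couplings of unit strength is
\begin{align}
R(\rho):=\max_{\|H\|_\infty\le1}\left|\frac{d{\rm H}(S)}{dt}\right|=\|\cC(\rho)\|_1\ .
\end{align}

Both extremes of $R$ are understood. Its largest value is of order $\ln d_S$~\cite{bravyi}, and a bound of this order survives the addition of ancillas~\cite{sie,stottmeister}. Rodr\'\i guez-Rosario, Kimura, Imai and Aspuru-Guzik showed that $R(\sigma)=0$ exactly when
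\begin{align}\label{eq:lazy}
[\sigma_S,\sigma]=0\ ,
\end{align}
and called such states \emph{lazy}~\cite{lazy} (see also~\cite{xu}). Splitting $\sigma$ along the eigenspaces of $\sigma_S$ shows what this means. The lazy states are the mixtures of states whose marginals are fully mixed on mutually orthogonal subspaces of $S$. They form a set of measure zero~\cite{ferraro}.

Which states have a rate that is small, but not zero? Hutter and Wehner called these \emph{pretty lazy}, and proved that almost all states are pretty lazy if the environment is sufficiently large~\cite{hw}. Their reason is that a typical marginal $\rho_S$ is very nearly fully mixed, so that a typical state lies next to a lazy state of the simplest kind. This is a sufficient condition. It leaves open whether a state can be pretty lazy while being far from \emph{every} lazy state.

In fixed dimensions compactness rules this out, but dimensions grow exponentially with the number of particles, so a useful answer has to be uniform in them. Exact structure theorems do not always survive this demand. For example, there are states with arbitrarily small conditional mutual information that stay far from all quantum Markov chains~\cite{csw}. Lin's theorem on almost commuting matrices and its quantitative versions~\cite{lin,hastings,ks} do not decide the question either. They concern the operator norm, and they move the two matrices freely, whereas in~\eqref{eq:lazy} one matrix must remain the marginal of the other.

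\section{Result}

We show that nearness to a lazy state is the only possible reason for a low entropy rate, and we determine how near the state must be. Write
\begin{align}
D(\rho):=\min_{\sigma\text{ lazy}}\|\rho-\sigma\|_1\ .
\end{align}

\begin{theorem}\label{thm:main}
Let $2\le d_S,d_E<\infty$ and $0<\eps\le1$, and put $L=3+\ln\min\{d_S,1/\eps\}$.
\begin{enumerate}
\item[(a)] For every state $\rho$ with $R(\rho)\le\eps$ there is a channel $\Lambda$ on $S$ such that $\sigma=(\Lambda\otimes{\rm id}_E)(\rho)$ is lazy and
\begin{align}
\|\rho-\sigma\|_1\le6\sqrt{\eps L}\ .
\end{align}
\item[(b)] There is a separable state $\rho$ with $R(\rho)\le\eps$ and $D(\rho)\ge10^{-5}\sqrt{\eps L}$.
\end{enumerate}
\end{theorem}

The worst-case distance is therefore known up to a constant factor for all values of $\eps\le1$, $d_S$ and $d_E$. It is of order $\sqrt\eps$ for a qubit, grows like $\sqrt{\eps\ln d_S}$, and saturates at order $\sqrt{\eps\ln(1/\eps)}$. The size of the environment plays no role. In the worst case, arbitrary changes of the joint state do no better, up to a constant, than an operation on the system alone.

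Our second result goes in the opposite direction. It is a continuity bound for entropy rates, and it applies near any lazy state, whether or not its marginal is fully mixed.

\begin{theorem}\label{thm:cont}
For any two states $\rho,\sigma$ of $SE$, with $\delta=\|\rho-\sigma\|_1$,
\begin{align}\label{eq:cont}
\|\cC(\rho)-\cC(\sigma)\|_1\le18\sqrt\delta+\delta\ln d_S\ .
\end{align}
In particular, $R(\rho)\le18\sqrt{D(\rho)}+D(\rho)\ln d_S$. If the last bound is to hold in all dimensions, the exponent $1/2$ cannot be raised and the coefficient of $D(\rho)\ln d_S$ cannot be lowered, whatever constant replaces $18$.
\end{theorem}

The factor $\ln d_S$ disappears if we replace the commutator in~\eqref{eq:rate} by a finite rotation. This gives an explicit version of the criterion~\eqref{eq:lazy} that is robust in both directions and contains no dimension.

\begin{corollary}\label{cor}
Let $\alpha=\max_{|t|\le1}\|\rho_S^{it}\rho\,\rho_S^{-it}-\rho\|_1$, where $\rho_S^{it}=e^{it\ln\rho_S}$. Then $D(\rho)\ge\alpha^2/72$. If $0<\alpha\le1$, then also $D(\rho)\le7\sqrt{\alpha(3+\ln(1/\alpha))}$.
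\end{corollary}

The main step behind Theorem~\ref{thm:main} needs neither a tensor product nor finite dimension, and it answers a question from the theory of measurement. Del Vecchio, Fr\"ohlich, Pizzo and Ranallo~\cite{dfpr} showed that a density matrix and an observable of norm at most one, whose commutator has operator norm $\eps$, can be changed into a commuting pair. Their error is of order $\eps^{1/4}$ plus the total weight of the eigenvalues of the state below $\eps^{1/4}$, so it is not small for highly mixed states. They conjectured a uniform statement~\cite[Sec.~2.1, Remark (3)]{dfpr}. Let $\omega$ be a normal state on a von Neumann algebra $\fA$, and let $X\in\fA$ satisfy
\begin{align}\label{eq:ad}
|\omega([Y,X])|\le\eps\|Y\|_\infty\quad\text{for all }Y\in\fA\ .
\end{align}
The conjecture asks for $X'\in\fA$ and a normal state $\omega'$ that commute, meaning $\omega'([Y,X'])=0$ for all $Y\in\fA$, such that $\|X-X'\|_\infty$ and $\|\omega-\omega'\|$ tend to zero with $\eps$.

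\begin{theorem}\label{thm:vn}
Let $X$ be self-adjoint and satisfy~\eqref{eq:ad} with $\eps>0$. For every $w\ge\eps$ there is a commuting pair of a self-adjoint $X'\in\fA$ and a normal state $\omega'$ with
\begin{align}
\|X-X'\|_\infty\le\frac w2\ ,\qquad\|\omega-\omega'\|\le\frac{\pi\eps}{w}\Big(3+\ln\frac w\eps\Big)\ .
\end{align}
In particular, both errors can be made $O(\sqrt{\eps\ln(1/\eps)})$ as $\eps\to0$, uniformly in $\fA$, $\omega$ and $X$.
\end{theorem}

This proves the conjecture for observables, the case studied in~\cite{dfpr}. In the appendix we show that the exponent $1/2$ is optimal. We also show that the uniform statement fails if $X$ may be a non-self-adjoint operator of arbitrary norm.

\section{Proof}

We construct the lazy state in two steps. First, we divide the spectrum of $\ln\rho_S$ into cells of width $w$ and erase the coherence between different cells. For a suitable position of the cells this costs $\eps/w$ times a logarithm. Second, we add noise that makes the marginal flat on each cell, at a cost of order $w$. We then show that the balance between these two costs cannot be improved, and finally turn to the continuity bound.

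\smallskip\noindent
{\bf Cutting the spectrum:\ }
To treat Theorems~\ref{thm:main} and~\ref{thm:vn} together, let $\fA$ be a von Neumann algebra on a Hilbert space $\mathcal H$. For a trace-class operator $Z$ put
\begin{align}
\|Z\|_*:=\sup\{|\tr(ZY)|:Y\in\fA,\ \|Y\|_\infty\le1\}\ .
\end{align}
This seminorm is invariant under adjoints, is at most $\|Z\|_1$, and obeys $\|AZB\|_*\le\|A\|_\infty\|Z\|_*\|B\|_\infty$ for $A,B\in\fA$. We use two standard facts~\cite[Sec.~2.4.3]{br}. Every normal state of $\fA$ is given by a density operator on $\mathcal H$, and
\begin{align}\label{eq:quot}
\|Z\|_*=\inf\{\|Z'\|_1:\|Z-Z'\|_*=0\}\ .
\end{align}
For Theorem~\ref{thm:main} we only need a full matrix algebra, where $\|\cdot\|_*$ is the trace norm.

The proof of the next lemma averages over the position of a spectral cut, an idea that goes back to Connes' work in the Hilbert--Schmidt norm~\cite{connes}. To obtain the right order in trace norm, we combine it with a mean-square resolvent estimate of the kind used in Kato's theory of smooth operators~\cite{kato}.

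\begin{lemma}\label{lem:cut}
Let $X\in\fA$ be self-adjoint with at most $d$ points in its spectrum, where $2\le d\le\infty$. Let $\rho$ be a density operator with $\|[X,\rho]\|_*\le\eps$, and let $w\ge\eps>0$. Then there is a real number $s$ such that the spectral projectors $P_k$ of $X$ for the cells $[s+kw,s+(k+1)w)$, $k\in\mathbb Z$, satisfy
\begin{align}\label{eq:cut}
\Big\|\rho-\sum_kP_k\rho P_k\Big\|_*\le\frac{\pi\eps}{w}\Big(3+\ln\min\Big\{d,\frac w\eps\Big\}\Big)\ .
\end{align}
\end{lemma}

\begin{proof}
Rescaling $X$, $\eps$ and $w$ by a common factor, we may assume $w=2\pi$. For self-adjoint $Y\in\fA$, differentiation in $t$ gives
\begin{align}\label{eq:duhamel}
\|e^{itY}\rho e^{-itY}-\rho\|_*\le|t|\,\|[Y,\rho]\|_*\ .
\end{align}
Let $X'=\sum_k(s+2\pi k+\pi)P_k$, which rounds $X$ to the midpoints of the cells. The sum is finite since $X$ is bounded. The eigenvalues of $X'$ differ by multiples of $2\pi$, so $\sum_kP_k\rho P_k=\int_{-1/2}^{1/2}e^{itX'}\rho e^{-itX'}dt$. By~\eqref{eq:duhamel}, the left side of~\eqref{eq:cut} is at most $\frac14\|[X',\rho]\|_*$. It is therefore enough to find $s$ with
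\begin{align}\label{eq:goal}
\|[X',\rho]\|_*\le\eps\big(6+2\ln\min\{d,2\pi/\eps\}\big)\ .
\end{align}

Let $g_1$ be the $2\pi$-periodic sawtooth with $g_1(\phi)=(\phi-\pi)/2$ on $[0,2\pi)$. Then $X'=X-2g_1(X-s)$, and hence
\begin{align}\label{eq:saw}
\|[X',\rho]\|_*\le\eps+2\|[g_1(X-s),\rho]\|_*\ .
\end{align}
For $0\le r<1$ we smooth the sawtooth to
\begin{align}
g_r(\phi)={\rm Im}\ln(1-re^{i\phi})=-\sum_{k\ge1}\frac{r^k\sin k\phi}{k}\ .
\end{align}
At $r=1$ this series is the Fourier series of $g_1$.

Put $U=e^{i(X-s)}$, $G_u=(\id-uU)^{-1}$ and $Z=[e^{iX},\rho]$. The operator $Z$ does not depend on $s$, and $\|Z\|_*\le\eps$ by~\eqref{eq:duhamel}. We have $\partial_u\ln(\id-uU)=-UG_u$ and $[UG_u,\rho]=G_u[U,\rho]G_u=e^{-is}G_uZG_u$. Integrating in $u$ and using invariance under adjoints for the imaginary part, we get
\begin{align}\label{eq:resolvent}
\|[g_r(X-s),\rho]\|_*\le\int_0^r\|G_uZG_u\|_*\,du\ .
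\end{align}

Now let $s$ be uniformly distributed on $[0,2\pi)$. For any event $\Gamma$,
\begin{align}\label{eq:smooth}
\avg\big[1_\Gamma\,G_u^\dagger G_u\big]\le\kappa\id\quad\text{implies}\quad\avg\big[1_\Gamma\|G_uZG_u\|_*\big]\le\kappa\|Z\|_*\ .
\end{align}
Indeed, $G_u$ is normal, so for unit vectors $a,b$ we have $\|G_u\ket a\bra bG_u\|_1=\|G_ua\|\,\|G_ub\|$. By Cauchy--Schwarz, the expectation of $1_\Gamma$ times this product is at most $\kappa$. Applying this to the singular value decomposition of any $Z'$ in~\eqref{eq:quot} proves~\eqref{eq:smooth}.

The geometric series gives $\avg\,G_u^\dagger G_u=\id/(1-u^2)$. Hence, for $0<h\le1$,
\begin{align}\label{eq:log}
\avg\int_0^{1-h}\|G_uZG_u\|_*\,du\le\eps\int_0^{1-h}\frac{du}{1-u^2}\le\frac\eps2\ln\frac2h\ .
\end{align}
It remains to pass from $r=1-h$ to $r=1$. We do this in two ways, one for each entry of the minimum in~\eqref{eq:goal}.

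First, let $Y=(g_1-g_{1-h})(X-s)$. H\"older's inequality gives $\|[Y,\rho]\|_1\le2\sqrt{\tr(\rho Y^2)}$. By Parseval's identity,
\begin{align}
\avg\tr(\rho Y^2)=\frac12\sum_{k\ge1}\frac{(1-(1-h)^k)^2}{k^2}\le\frac12\int_0^\infty\min\{h^2,x^{-2}\}\,dx=h\ .
\end{align}
Together with~\eqref{eq:saw}, \eqref{eq:resolvent} and~\eqref{eq:log}, this shows that some $s$ has $\|[X',\rho]\|_*\le\eps+\eps\ln(2/h)+4\sqrt h$. For $h=(\eps/2\pi)^2$ the right side is at most $\eps(3+2\ln(2\pi/\eps))$.

Second, suppose that $d$ is finite. Let $\Gamma$ be the event that every eigenvalue of $X$ has distance at least $\gamma=\pi/(2d)$ from $s+2\pi\mathbb Z$. Its probability is at least $1/2$, and on $\Gamma$ the bound~\eqref{eq:resolvent} extends to $r=1$ by continuity. For $u\ge1/2$ we have $|1-ue^{i\phi}|^2\ge2\sin^2(\phi/2)$, so
\begin{align}
\avg\big[1_\Gamma\,G_u^\dagger G_u\big]\le\frac\id\pi\int_\gamma^\pi\frac{d\phi}{2\sin^2(\phi/2)}=\frac{\cot(\gamma/2)}{\pi}\,\id\le\frac d2\,\id\ .
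\end{align}
We use this in~\eqref{eq:smooth} for $1-1/d\le u<1$, and~\eqref{eq:log} with $h=1/d$ for the rest of the integral. The result is $\avg[1_\Gamma\|[g_1(X-s),\rho]\|_*]\le\frac\eps2(1+\ln2d)$. Thus some $s\in\Gamma$ has $\|[g_1(X-s),\rho]\|_*\le\eps(1+\ln2d)$, and~\eqref{eq:saw} gives $\|[X',\rho]\|_*\le\eps(5+2\ln d)$. The better of the two choices of $s$ satisfies~\eqref{eq:goal}.
\end{proof}

Theorem~\ref{thm:vn} follows at once. Represent $\omega$ by a density operator $\rho$, so that~\eqref{eq:ad} reads $\|[X,\rho]\|_*\le\eps$. Let $X'$ round $X$ to the midpoints of the cells of Lemma~\ref{lem:cut}, and let $\omega'$ be the state given by $\sum_kP_k\rho P_k$, which commutes with $X'$. For the last assertion, take $w=\sqrt{\eps\ln(1/\eps)}$.

\smallskip\noindent
{\bf Flat on each cell:\ }
We now prove Theorem~\ref{thm:main}(a). The state $\rho$ lives on the tensor product of ${\rm supp}\,\rho_S$ with $E$. We work on this subspace; the channel below can be extended to the rest of $S$ arbitrarily. Apply Lemma~\ref{lem:cut} with $X=\ln\rho_S$, $d=d_S$ and $w=\sqrt{\eps L}\ge\eps$. The projectors $P_k$ act on $S$ only. Round each eigenvalue of $\rho_S$ up to the end of its cell,
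\begin{align}
\tau=\sum_ke^{s+(k+1)w}P_k\ ,\qquad\rho_S\le\tau\le e^w\rho_S\ ,
\end{align}
and put $z=\tr\tau\in[1,e^w]$. The map
\begin{align}
\Lambda(Y)=\frac1z\Big(\sum_kP_kYP_k+\tr(Y)\,(\tau-\rho_S)\Big)
\end{align}
is completely positive and preserves the trace. It produces the state
\begin{align}
\sigma=\frac1z\Big(\sum_kP_k\rho P_k+(\tau-\rho_S)\otimes\rho_E\Big)\ ,\qquad\sigma_S=\frac\tau z\ .
\end{align}
Both terms of $\sigma$ commute with every $P_k$, and hence with $\tau$. So $\sigma$ is lazy. Its second term has trace $1-1/z\le w$. If $w\le1$, Lemma~\ref{lem:cut} therefore gives
\begin{align}
\|\rho-\sigma\|_1\le\frac{\pi\eps L}{w}+2w=(\pi+2)\sqrt{\eps L}\ .
\end{align}
If $w>1$, the claim holds because any two states have distance at most $2$.

\smallskip\noindent
{\bf The logarithm is necessary:\ }
For Theorem~\ref{thm:main}(b) we need coherence that contributes little to the entropy rate but is expensive to cut. The matrix with entries $1/(j-k)$ has this property. It is a classical source of logarithms in trace-norm estimates, see for example~\cite{davies}. The additional difficulty here is that the marginal of a nearby lazy state may have a different eigenbasis. We prevent this by adding a strong correlation with $E$ that fixes the basis and does not affect the rate.

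Let $n=2m\le d_S$ be even, choose orthonormal vectors $\ket1,\dots,\ket n$ in $S$, and let $\Pi$ project onto their span. Define
\begin{align}
M=\sum_{j=1}^n\mu_j\proj j\ ,\quad\mu_j=\frac{2j-n-1}{n}\ ,\qquad T=\sum_{j\ne k}\frac{i\,\ket j\bra k}{\pi(j-k)}\ ,\qquad\lambda=\sum_{\ell=1}^m\frac1\ell\ .
\end{align}
Both $M$ and $T$ are Hermitian and traceless, with operator norm at most one. For $T$ this holds because it is a finite section of the Toeplitz matrix with symbol $2g_1/\pi$. Let $\id_2,\hat\sigma_x,\hat\sigma_z$ be the identity and Pauli matrices on a two-dimensional subspace of $E$.

\begin{lemma}\label{lem:lower}
Let $0<w\le n^{-3}$ and $\eta=nw/\lambda$. Then
\begin{align}\label{eq:example}
\rho=\frac1{2n}\Big((\Pi+wM)\otimes\id_2+\frac14M\otimes\hat\sigma_x+\eta\,T\otimes\hat\sigma_z\Big)
\end{align}
is a separable state with $R(\rho)\le2w^2/\lambda$ and $D(\rho)\ge w/1024$.
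\end{lemma}

\begin{proof}
We have $w,\eta\le1/4$. So $2n\rho$ is a convex combination of the operators $\Pi\otimes\id_2+K$ with $K\in\{0,\,M\otimes\id_2,\,M\otimes\hat\sigma_x,\,T\otimes\hat\sigma_z\}$. Each of these is positive, of trace $2n$, and block diagonal in some basis of $E$. Hence $\rho$ is a separable state, with marginal $\rho_S=(\Pi+wM)/n$.

The $n\times n$ matrix $[M,T]$ has zero diagonal, and all its other entries equal $2i/(\pi n)$. Thus $\|[M,T]\|_1=4(n-1)/(\pi n)$. Expanding the logarithm and using $\|[M^k,T]\|_1\le k\|[M,T]\|_1$, we find
\begin{align}
R(\rho)=\frac\eta n\|[\ln(\id+wM),T]\|_1\le\frac\eta n\,\frac{w}{1-w}\,\frac4\pi\le\frac{2w^2}{\lambda}\ .
\end{align}

Suppose now that $\sigma$ is a lazy state on the full space with $\delta=\|\rho-\sigma\|_1\le w/1024$. Let $Q$ project onto the eigenvectors of $\sigma_S$ with eigenvalue greater than $1/n$. Since $Q$ commutes with $\sigma$, we have $\|[Q,\rho]\|_1=\|[Q-\id/2,\rho-\sigma]\|_1\le\delta$. Multiplying by $\id_2$, $\hat\sigma_x$ or $\hat\sigma_z$ and tracing out $E$ gives
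\begin{align}\label{eq:three}
\|[Q,\Pi+wM]\|_1\le n\delta\ ,\qquad\|[Q,M]\|_1\le4n\delta\ ,\qquad\|[Q,T]\|_1\le\frac{n\delta}{\eta}\le\frac{\lambda}{1024}\ .
\end{align}
Put $q_j=\bra jQ\ket j$, $J=\{j:q_j\ge1/2\}$ and $P_J=\sum_{j\in J}\proj j$. We derive a contradiction by estimating $\|[P_J,T]\|_1$ from both sides.

\emph{$Q$ is nearly diagonal.} The operator $N=M+2\Pi$ has the simple eigenvalues $\mu_j+2$, each at distance at least $2/n$ from the rest of its spectrum. Therefore $\|[Q,N]\ket j\|^2\ge(2/n)^2q_j(1-q_j)$. The first two bounds in~\eqref{eq:three} give $\|[Q,\Pi]\|_1\le2n\delta$, and so $\|[Q,N]\|_2\le8n\delta$. It follows that
\begin{align}
\|(Q-P_J)\Pi\|_2^2=\sum_j\min\{q_j,1-q_j\}\le2\sum_jq_j(1-q_j)\le32n^4\delta^2\ .
\end{align}
Since $T=\Pi T\Pi$ and $\|T\|_2\le\sqrt n$, this implies $\|[Q-P_J,T]\|_1\le8\sqrt2\,n^{5/2}\delta\le8n^3\delta\le1/128$. With the third bound in~\eqref{eq:three} and $\lambda\ge1$, we obtain
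\begin{align}\label{eq:small}
\|[P_J,T]\|_1\le\frac\lambda{1024}+\frac1{128}<\frac\lambda{100}\ .
\end{align}

\emph{$J$ is nearly the upper half.} Let $J_+=\{m+1,\dots,n\}$, with projector $P_+$. Among all projectors, $Q$ has the largest trace against $\sigma_S-\id/n$. Hence $\tr[(P_+-Q)(\rho_S-\id/n)]\le\|\rho_S-\sigma_S\|_1\le\delta$. The complement of $\Pi$ contributes a nonnegative amount to this trace, so
\begin{align}
\frac wn\sum_j|\mu_j|\,\big|1_{J_+}(j)-q_j\big|\le\delta\ .
\end{align}
Let $b$ be the number of sites on which $J$ and $J_+$ disagree. Each such site contributes at least $|\mu_j|/2$ to the sum. The numbers $|\mu_j|$ take each of the values $1/n,3/n,\dots$ twice, so any $b$ of them add up to at least $b^2/(2n)$. Thus $b^2\le4n^2\delta/w$, which gives $b\le m/8$.

\emph{Every such cut is expensive.} Let $c_\ell$ count the pairs $(j,j+\ell)$ in $\{1,\dots,n\}$ with exactly one member in $J$. Fix $\ell\le m$ and put $k=\lfloor m/\ell\rfloor$, so that $m/2\le k\ell\le m$. The set $J_+$ separates exactly $k\ell$ pairs at distance $k\ell$, and changing one site affects at most two pairs. So $c_{k\ell}\ge k\ell-2b\ge k\ell/2$. Splitting a step of length $k\ell$ into $k$ steps of length $\ell$ shows that $c_{k\ell}\le kc_\ell$. Hence $c_\ell\ge\ell/2$. Since $\|[P_J,T]\|_\infty\le1$,
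\begin{align}
\|[P_J,T]\|_1\ge\|[P_J,T]\|_2^2=\frac2{\pi^2}\sum_{\ell\ge1}\frac{c_\ell}{\ell^2}\ge\frac\lambda{\pi^2}\ .
\end{align}
This contradicts~\eqref{eq:small}.
\end{proof}

To deduce Theorem~\ref{thm:main}(b), first let $\eps\le2^{-7}$. Take for $n$ the largest even integer not exceeding $\min\{d_S,\eps^{-1/7}\}$, and set $w=\sqrt{\eps\lambda/2}$. Then $w\le\sqrt{\eps n}\le n^{-3}$, and Lemma~\ref{lem:lower} gives $R(\rho)\le\eps$. Since $\lambda\ge\max\{1,\ln(n/2+1)\}$, we have $L\le3+7\ln(n+2)\le15\lambda$. Therefore
\begin{align}
D(\rho)\ge\frac{\sqrt{\eps L}}{1024\sqrt{30}}\ge10^{-5}\sqrt{\eps L}\ .
\end{align}
For $2^{-7}<\eps\le1$, use the state constructed for $\eps=2^{-7}$. It has $D(\rho)\ge2^{-14}$, which suffices because $\eps L\le3$.

\smallskip\noindent
{\bf From distance to rate:\ }
For Theorem~\ref{thm:cont} we show that $\cC$ is almost additive on positive operators. We then apply the mixing argument that Alicki and Fannes, and later Winter, used for the conditional entropy~\cite{af,winter}. The following estimate controls the logarithm near small eigenvalues.

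\begin{lemma}\label{lem:log}
Let $f:(0,\infty)\to\mathbb C$ be continuously differentiable with $|f(x)-f(y)|\le|\ln x-\ln y|$, and define $f(0)$ arbitrarily. For positive semidefinite matrices $a,b$,
\begin{align}
\big\|\big(f(a+b)-f(a)\big)\sqrt a\big\|_2\le2\sqrt{\tr b}\ .
\end{align}
\end{lemma}

\begin{proof}
We may assume that $a$ is invertible. The general case follows by adding $x\id$ to $a$ and letting $x\to0$, since $f(x)\sqrt x\to0$ and $\ker(a+b)\subseteq\ker a$.

For $0<u\le1$ let $c=a+ub$, with eigenvalues $c_j$, and let $F_u=\frac d{du}f(a+ub)$. In an eigenbasis of $c$, the entry $(F_u)_{jk}$ is $b_{jk}$ times the divided difference of $f$ at $c_j,c_k$~\cite[Thm.~V.3.3]{bhatia}. The logarithmic mean is at least the geometric mean, so this divided difference has modulus at most $(c_jc_k)^{-1/2}$. Using $a\le c$ and $ub\le c$, we get
\begin{align}
\|F_u\sqrt a\|_2^2\le\|F_u\sqrt c\|_2^2\le\sum_{j,k}\frac{|b_{jk}|^2}{c_j}=\tr(bc^{-1}b)\le\frac{\tr b}{u}\ .
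\end{align}
Taking square roots and integrating over $u$ proves the claim.
\end{proof}

Extend $\cC(A)=[\ln A_S,A]$ to all positive operators $A$ on $SE$. It is homogeneous of degree one. For Hermitian $Y$ on $S$, H\"older's inequality gives
\begin{align}\label{eq:holder}
\|[Y,A]\|_1\le2\|Y\sqrt{A_S}\|_2\sqrt{\tr A}\ .
\end{align}
For positive $A$ and $B$ we have
\begin{align}
\cC(A+B)-\cC(A)-\cC(B)=[\ln(A_S+B_S)-\ln A_S,A]+[\ln(A_S+B_S)-\ln B_S,B]\ .
\end{align}
Lemma~\ref{lem:log} and~\eqref{eq:holder} therefore yield
\begin{align}\label{eq:additive}
\|\cC(A+B)-\cC(A)-\cC(B)\|_1\le8\sqrt{\tr A\,\tr B}\ .
\end{align}

The same two estimates with $b=\id/d_S$ show that, for any state $\rho$, the commutators $\cC(\rho)$ and $[\ln(\rho_S+\id/d_S),\rho]$ differ by at most $4$ in trace norm. The spectrum of $\ln(\rho_S+\id/d_S)$ lies in an interval of length $\ln(d_S+1)$. We thus recover the logarithmic bound of~\cite{bravyi} in the form
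\begin{align}\label{eq:max}
\|\cC(A)\|_1\le\big(4+\ln(d_S+1)\big)\tr A\ .
\end{align}

Now split $\rho-\sigma=\Delta_+-\Delta_-$ into its positive and negative parts, so that $\rho+\Delta_-=\sigma+\Delta_+$ and $\tr\Delta_\pm=\delta/2$. Apply~\eqref{eq:additive} to both sides of this identity and~\eqref{eq:max} to $\Delta_\pm$. This gives
\begin{align}
\|\cC(\rho)-\cC(\sigma)\|_1\le16\sqrt{\delta/2}+\delta\big(4+\ln(d_S+1)\big)\ .
\end{align}
Since $\delta\le\sqrt{2\delta}$ and $\ln(d_S+1)\le\ln d_S+\ln(3/2)$, we arrive at~\eqref{eq:cont}. Choosing for $\sigma$ a nearest lazy state bounds $R(\rho)$. The optimality claims and Corollary~\ref{cor} are proved in the appendix.

\section{Discussion}

Hutter and Wehner traced the low entropy rates of typical states to the flatness of their marginals~\cite{hw}. Theorem~\ref{thm:main} shows that this mechanism, applied block by block, accounts for every pretty lazy state. Whatever the dimensions, such a state is close to a mixture of states with flat marginals on orthogonal subspaces of $S$. A coarse measurement of the spectrum of $\rho_S$, together with a small amount of local noise, makes this form exact.

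Because the correction is local, it can be applied to both sides. A channel on $E$ preserves~\eqref{eq:lazy}, and likewise with the roles of $S$ and $E$ exchanged. If both entropies have low rates, the product of the two channels thus gives a state in which both rates vanish for every coupling. The error is at most the sum of the two errors.

It was proposed in~\cite{lazy} to use a nonzero entropy rate as a witness of nonclassical correlations with the environment. Theorem~\ref{thm:cont} makes this witness robust. A rate of magnitude $r$ under a coupling of unit norm certifies a distance of at least $\min\{(r/36)^2,\,r/(2\ln d_S)\}$ from all lazy states, and hence from all states that are classical on $S$. Theorem~\ref{thm:main} adds that no state far from the lazy set escapes the witness, provided that all couplings are available.

Our statements concern the instantaneous rate and the worst case over all couplings. They do not describe states that are slow only for a restricted family of interactions. We also leave open whether the logarithm is needed in Theorem~\ref{thm:vn}. Lemma~\ref{lem:lower} does not decide this, since it uses that the projector $Q$ acts on $S$ alone.

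\section{Appendix}

\noindent
{\bf Proof of Corollary~\ref{cor}.}
For the upper bound, let $\bar\rho=\int_0^1\rho_S^{it}\rho\,\rho_S^{-it}\,dt$. This state has marginal $\rho_S$ and satisfies $\|\bar\rho-\rho\|_1\le\alpha$. Moreover $i\,\cC(\bar\rho)=\rho_S^{i}\rho\,\rho_S^{-i}-\rho$, so $R(\bar\rho)\le\alpha$. Theorem~\ref{thm:main}(a) gives $D(\rho)\le\alpha+6\sqrt{\alpha(3+\ln(1/\alpha))}$, which implies the claim.

For the lower bound, let $\sigma$ be a lazy state at distance $\delta=D(\rho)$. Put $\xi=\rho+\Delta_-=\sigma+\Delta_+$ as before. For $|t|\le1$, Lemma~\ref{lem:log} applies to $f(x)=x^{it}$ and gives
\begin{align}
\|\rho_S^{it}\rho\,\rho_S^{-it}-\xi_S^{it}\rho\,\xi_S^{-it}\|_1\le2\|(\rho_S^{it}-\xi_S^{it})\sqrt{\rho_S}\|_2\le4\sqrt{\delta/2}\ .
\end{align}
The same bound holds with $\sigma$ in place of $\rho$, and $\sigma_S^{it}\sigma\,\sigma_S^{-it}=\sigma$. The triangle inequality now gives $\alpha\le8\sqrt{\delta/2}+2\delta\le6\sqrt{2\delta}$. \qed

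\medskip\noindent
{\bf Both terms in Theorem~\ref{thm:cont} are needed.}
Let $d_S=d_E=d$, with bases $\ket0,\dots,\ket{d-1}$. For a pure state $\psi$ and Hermitian $Y$, the norm $\|[Y,\proj\psi]\|_1$ is twice the standard deviation of $Y$ in $\psi$.

The maximally entangled state $\Phi$ is lazy. So $\rho=(1-\frac1d)\proj\Phi+\frac1d\proj{00}$ has $D(\rho)\le2/d$. Up to a multiple of the identity, $\ln\rho_S$ equals $\ln(1+\frac d{d-1})\proj0$. Hence
\begin{align}
R(\rho)\ge\frac{2\ln2}{\sqrt d}\Big(1-\frac1d\Big)^{3/2}\ .
\end{align}
As $d\to\infty$, this exceeds any fixed multiple of $D(\rho)^\beta+D(\rho)\ln d$ when $\beta>1/2$.

Next take $\ket\psi=\sqrt{1-p}\,\ket{00}+\sqrt{p/(d-1)}\sum_{j\ge1}\ket{jj}$ with $0<p<1/2$, the family used in~\cite{bravyi}. Its distance from the lazy state $\ket{00}$ is $2\sqrt p$, and
\begin{align}
R(\proj\psi)=2\sqrt{p(1-p)}\,\ln\frac{(d-1)(1-p)}{p}\ .
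\end{align}
Letting $d\to\infty$ shows that the coefficient of $D\ln d$ must be at least $\sqrt{1-p}$. Since $p$ can be arbitrarily small, it must be at least one.

\medskip\noindent
{\bf The exponent in Theorem~\ref{thm:vn}.}
On one qubit, let $X=a\hat\sigma_z$ and $\rho=(\id+a\hat\sigma_x)/2$ with $0<a\le1$. Then~\eqref{eq:ad} holds with $\eps=2a^2$. The vectors of Pauli coefficients of $X$ and $2\rho$ are orthogonal and have length $a$. For a commuting Hermitian pair these vectors lie on one line through the origin, so one of them has to move by at least $a/\sqrt2$. Therefore $\max\{\|X-X'\|_\infty,\|\rho-\rho'\|_1\}\ge\sqrt\eps/2$.

\medskip\noindent
{\bf Self-adjointness cannot be dropped from Theorem~\ref{thm:vn}.}
The conjecture in~\cite{dfpr} is worded for an arbitrary $X\in\fA$, with no bound on its norm. A truncated annihilation operator shows that no uniform statement holds in that generality.

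\begin{lemma}
For every even $n$ there are an $n\times n$ matrix $X$ and a state $\rho$ with $\|[X,\rho]\|_1\le2/\sqrt n$, such that any matrix $X'$ and state $\rho'$ with $[X',\rho']=0$ satisfy $\|X-X'\|_\infty>1/8$ or $\|\rho-\rho'\|_1\ge1/2$.
\end{lemma}

\begin{proof}
Take $X=\sum_{j=1}^{n-1}\sqrt j\,\ket{j-1}\bra j$ and $\rho=n^{-2}\sum_{j=0}^{n-1}(2j+1)\proj j$. Then $\|[X,\rho]\|_1=2n^{-2}\sum_{j=1}^{n-1}\sqrt j\le2/\sqrt n$ and $\|\rho-\id/n\|_1=1/2$. It suffices to show that $\|X-X'\|_\infty\le1/8$ forces $\rho'=\id/n$.

Otherwise $\rho'$ has a spectral projector $P\ne0,\id$. It commutes with $X'$, so $\|[X,P]\|_\infty\le1/8$. We have $[X,X^\dagger]=\id-n\proj{n-1}$. With $q=\bra{n-1}P\ket{n-1}$,
\begin{align}
\tr P-nq=\tr(P[X,X^\dagger])=\|PX(\id-P)\|_2^2-\|(\id-P)XP\|_2^2\le\frac{\tr P}{64}\ .
\end{align}
Hence $q\ge63/(64n)$. The same argument applies to $\id-P$ and $1-q$, so $q(1-q)\ge63/(128n)$. On the other hand,
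\begin{align}
n\sqrt{q(1-q)}=\big\|[[X,X^\dagger],P]\big\|_\infty\le4\|X\|_\infty\|[X,P]\|_\infty\le\frac{\sqrt n}{2}\ .
\end{align}
This gives $q(1-q)\le1/(4n)$, a contradiction.
\end{proof}

\end{document}
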